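# Characterizing the Overparameterization Needed to Stabilize Off-Policy TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference (TD) learning can diverge even when the model has enough parameters to satisfy every sampled Bellman equation. It is stable with orthogonal features, so sufficiently many random features stabilize it. However, the required number has not been known. This paper determines that number for Gaussian features, in the worst case over all Markov chains and all sampling distributions. Let $n$ be the number of sampled states and $H=1/(1-\gamma)$ the horizon. We prove that $\Theta(n\min\{n,\sqrt H\}\ln(1/\delta))$ features are necessary and sufficient for a small failure probability $\delta\le1/n$. At a small constant $\delta$, the bounds match up to a factor $\ln n$. With a target network trained to convergence, the answer is $\Theta(n\ln(\min\{n,H\}/\delta))$. A target network therefore reduces the dependence on the horizon from $\sqrt H$ to $\ln H$. Our upper bounds need no coverage or mixing condition, and the $\sqrt H$ lower bound holds even when every state is sampled uniformly.

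## 1 Introduction

TD learning estimates a value function by regressing the model onto its own predictions. With linear features it converges on-policy (Tsitsiklis & Van Roy, 1997), but it can diverge off-policy (Baird, 1995). The combination of bootstrapping, function approximation and off-policy data is called the deadly triad (Sutton & Barto, 2018). Since modern models are large, it is natural to ask how much overparameterization removes this instability.

Several works approach this question. Xiao et al. (2022) and Che et al. (2024) give convergence conditions on matrices built from the features. For plain TD, Che et al. (2024) report finding no easily checked sufficient condition other than orthonormal features with uniform sampling. The diagonal dominance condition of Achiam et al. (2019) requires on the order of $n^2H^2$ Gaussian features, even under uniform sampling of all states. Thomas (2022) studies stability as a function of the number of random features, but asymptotically and for special transition kernels. These works leave the required number of features undetermined for general chains. Appendix A gives further discussion.

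Our Gaussian setting follows the analysis of overfitted meta-learning by Ju, Liang & Shroff (2023). They fix the learning problem and let the number $p$ of Gaussian features vary. They split the error of the interpolator along the row space of a dependent design, and they control the two parts by rotational symmetry and by the near-isotropy of a Gram matrix. They find that the squared error caused by fluctuating targets is of order (number of equations)$/p$, whether the fluctuation is noise or task diversity.

Under bootstrapping, the error of one fit becomes part of the next target. The same factor $n/p$ is then the squared gain of a feedback loop, and stability depends on how strongly a Markov chain can amplify it. We determine the largest possible amplification, convert it into a bound on the probability of divergence, and construct chains that attain it.

## 2 System Model

Appendix B lists the main symbols. The letters $c,C$ and the notation $O(\cdot),\Theta(\cdot)$ refer to positive absolute constants.

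### 2.1 Data generation model

A target policy induces a stochastic matrix $P$ on a finite set of $S$ states (or state-action pairs). Let $r\in\mathbb R^S$ be the reward and $\gamma\in(0,1)$ the discount factor. States are sampled with weights $D=\operatorname{diag}(d_1,\dots,d_S)\ge0$. The support $\mathcal D$ of these weights has at most $n$ elements. A subscript $\mathcal D$ selects the corresponding rows. Taking $P,D$ to be empirical frequencies covers learning from a fixed data set. Define
$$H=\frac1{1-\gamma},\qquad L=\min\{n,\sqrt H\},\qquad \Lambda=\min\{n,H\},\qquad A=D(I-\gamma P).$$

**Assumption 1 (Gaussian features).** The feature matrix $\Phi\in\mathbb R^{S\times p}$ has i.i.d. $\mathcal N(0,1)$ entries, is independent of $(P,D)$, and has $p\ge n$.

The value estimate is $\Phi w$. We write $X=\Phi_{\mathcal D}$ and $X^\dagger=X^T(XX^T)^{-1}$. Rewards may depend on the features in any way.

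### 2.2 Learning processes

The expected (or full-batch) TD update is
$$w_{t+1}=w_t+\eta\,\Phi^TD(r+\gamma P\Phi w_t-\Phi w_t).$$
Writing $w_t=w_0+X^Ta_t$ gives
$$a_{t+1}=(I-\eta T)a_t+\eta(Dr-A\Phi w_0)_{\mathcal D},\qquad T=A_{\mathcal D}\Phi X^T.$$
We call TD *stable* if every eigenvalue of $T$ has positive real part. In that case, for all small $\eta>0$ and all $r,w_0$, the iterates converge to a solution of the sampled Bellman equations. If an eigenvalue has negative real part, then for every $\eta>0$ the iterates are unbounded for almost every $r$.

A target network freezes the targets $r+\gamma P\Phi w_t$ while gradient descent fits them. Running this inner loop to convergence gives fitted value iteration (FVI):
$$w_{t+1}=w_t+X^\dagger\big((r+\gamma P\Phi w_t)_{\mathcal D}-Xw_t\big).$$
The vector $Xw_t$ follows an affine recursion with matrix $J=\gamma P_{\mathcal D}\Phi X^\dagger$. We call FVI *stable* if $J$ has spectral radius below one.

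### 2.3 Worst-case probability of instability

Let $\delta_{\rm TD}(n,p,\gamma)$ be the supremum, over $S,P,D$ with $|\mathcal D|\le n$, of the probability over $\Phi$ that TD is not stable. Let $p_{\rm TD}(\delta)$ be the least $p_0\ge n$ such that $\delta_{\rm TD}\le\delta$ for all $p\ge p_0$. Define $\delta_{\rm FVI}$ and $p_{\rm FVI}$ in the same way.

## 3 Main Results

The following standard consequence of rotational symmetry gives the gain of a single fit.

**Lemma 1.** *Let $X\in\mathbb R^{n\times p}$ and $\phi\in\mathbb R^p$ be independent and standard Gaussian, with $p\ge n$. Then $(X^\dagger)^T\phi$ has the law of $Z/\chi$, where $Z\sim\mathcal N(0,I_n)$ and $\chi^2\sim\chi^2_{p-n+1}$ are independent.*

Thus, for $p\gg n$, interpolating $n$ targets of unit size changes the prediction at another state by about $\sqrt{n/p}$. This suggests that $O(n)$ features might suffice for every horizon. Both theorems below show otherwise.

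### 3.1 Characterization for TD

**Theorem 1.** *Under Assumption 1,*
$$\delta_{\rm TD}(n,p,\gamma)\le3n\exp\Big(-\frac{p}{2^{19}\,nL}\Big).$$
*If $\gamma\ge1/2$, then also*
$$\delta_{\rm TD}(n,p,\gamma)\ge c\exp\Big(-\frac{Cp}{nL}\Big).$$

### 3.2 The effect of a target network

**Theorem 2.** *Under Assumption 1, $\delta_{\rm FVI}(n,p,\gamma)\le C\Lambda e^{-cp/n}$. If $\gamma\ge1/2$, then also*
$$\delta_{\rm FVI}(n,p,\gamma)\ge\max\Big\{ce^{-Cp/n},\ 1-\frac{Cn}p-\frac{Ce^{Cp/n}}\Lambda\Big\}.$$

**Corollary 1.** *There is an absolute $\delta_0>0$ such that, for $\gamma\ge1/2$ and $\delta\le\delta_0$,*
$$c\,nL\ln\frac1\delta\le p_{\rm TD}(\delta)\le C\,nL\ln\frac n\delta,\qquad p_{\rm FVI}(\delta)=\Theta\Big(n\ln\frac\Lambda\delta\Big).$$
*In particular, $p_{\rm TD}(\delta)=\Theta(nL\ln(1/\delta))$ if also $\delta\le1/n$.*

These results have several consequences.

**1) Overparameterization alone stabilizes off-policy TD.** The sufficient number of features does not depend on $S$, on the smallest sampling weight, or on a mixing time. Moreover, $O(n^2\ln(n/\delta))$ features suffice however close $\gamma$ is to one.

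**2) The square root of the horizon is unavoidable.** The instance that forces it is a deterministic chain in which every state is sampled uniformly. Its features represent every value function exactly. The divergence is therefore caused by neither missing data nor approximation error.

**3) A target network gives an exponential saving in the horizon dependence.** For $H\le n$ and a small constant $\delta$, TD needs $\Omega(n\sqrt H)$ features, whereas FVI needs $\Theta(n\ln H)$.

**4) No fixed ratio $p/n$ is safe.** Suppose $\Lambda\to\infty$ and $1\ll p/n\ll\ln\Lambda$. Then even FVI diverges on some instances with probability tending to one.

## 4 Tightness of the Bounds and Proof Outline

For TD, the relevant response of the chain is
$$R(z)=z(zI+A)^{-1},\qquad M(z)=I-R(z)=(zI+A)^{-1}A.$$
Gershgorin's argument bounds the rows of $R(z)$ in $\ell_1$ by $\sqrt H$ on the right half-plane. Gaussian perturbations depend instead on their $\ell_2$ norms, which turn out to be $O(H^{1/4})$.

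**Proposition 1.** *If $z\ne0$ and $|\arg z|\le\frac\pi2+\frac1{12L}$, then $zI+A$ is invertible and $\|M(z)\|_F^2\le64nL$.*

The proof (Appendix E) examines the polygon spanned in $\mathbb C$ by the entries of $R(z)v$. The next result converts such a bound into stability at finite $p$.

**Proposition 2.** *Let $A$ be any real $S\times S$ matrix of rank at most $n$. Let $\theta\in(0,1]$ and $V\ge n/\theta$. Suppose that $zI+A$ is invertible and $\|M(z)\|_F^2\le V$ whenever $z\neq0$ and $|\arg z|\le\pi/2+\theta$. Then $\Phi^TA\Phi$ has a nonzero eigenvalue with nonpositive real part with probability at most $n3^{-q}$, where $q=\lfloor p/(2^{13}V)\rfloor$.*

Appendix F proves this by comparing the characteristic polynomial with its mean. The proposition also applies to Gaussian features with covariance $K$ across states, after replacing $A$ by $K^{1/2}AK^{1/2}$.

Two constructions give the matching lower bound. In Propositions 3, 4 and 6 we assume $\gamma\ge1/2$. There, "diverges" means that $T$ has an eigenvalue with negative real part, or that $J$ has one of modulus above one.

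**Proposition 3.** *If $n$ sampled states all move to one unsampled state, then TD and FVI each diverge with probability at least $ce^{-Cp/n}$.*

**Proposition 4.** *There is an absolute integer $\ell_0\ge16$ with the following property. Take a directed cycle on $\ell$ states, and $m$ further states that all move to one state of the cycle. Sample all states uniformly. If $\ell_0\le\ell\le\sqrt H$, $m\ge\ell_0\ell$ and $p\ge m\ell$, then TD diverges with probability at least $ce^{-Cp/(m\ell)}$.*

The slowest oscillating mode of the cycle lies at an angle of order $1/\ell$ from the imaginary axis. Fitting the other $m$ states rotates it by a random angle of order $\sqrt{m/(p\ell)}$. The two angles are comparable when $p\approx m\ell$. Appendix G proves both propositions.

A target network removes this resonance. A chain can still test about $\Lambda$ independent frequencies, which produces the logarithm.

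**Proposition 5.** *On every instance, FVI is unstable with probability at most $4\Lambda3^{-\lfloor p/(128n)\rfloor}+2e^{-p/32}$.*

**Proposition 6.** *On some instance, FVI diverges with probability at least $1-Cn/p-Ce^{Cp/n}/\Lambda$.*

These are proved in Appendix H. Appendix D assembles the theorems.

## 5 Conclusion

We characterized the number of Gaussian features needed to stabilize off-policy policy evaluation, with and without a target network. A factor $\ln n$ remains open for TD at constant failure probability. Our results concern the convergence of expected or full-batch updates, and they do not bound the error on unsampled states. Extensions to control and to learned features are natural next steps.

## A Related Work

The closest work is Thomas (2022), which uses random matrix and random graph theory to describe a limiting TD spectrum. Brellmann et al. (2024) obtain asymptotic errors for regularized on-policy LSTD with random features. They assume that the analogue of $A$ has a positive definite symmetric part, which rules out the instability studied here. Wang et al. (2021) exhibit error amplification in fitted iteration, including in Gaussian simulations.

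Xiao et al. (2022) identify the fixed points of overparameterized TD and FVI. Che et al. (2024) prove convergence with a target network when a submultiplicative norm of $P_{\mathcal D}\Phi X^\dagger$ is at most one. By Lemma 1, the $\ell_\infty$ version of their condition needs $p$ of order $n^2$ once a sampled state moves deterministically to an unsampled one. Wu et al. (2025) give necessary and sufficient algebraic conditions for convergence, and prove stability for orthogonal features.

| Work | Scope | Gaussian features required |
|---|---|---|
| Achiam et al. (2019) | no target network, all states sampled | order $n^2H^2$ or more |
| Che et al. (2024), $\ell_\infty$ condition | target network | order $n^2$ |
| Thomas (2022) | TD, special kernels | asymptotic analysis |
| Theorem 1 | TD, all instances | $\Theta(nL\ln(1/\delta))$ for small $\delta\le1/n$ |
| Theorem 2 | target network, all instances | $\Theta(n\ln(\Lambda/\delta))$ |

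Our proofs borrow three ideas. Dmitriev & Dynkin (1946) locate eigenvalues of stochastic matrices through the convex hull of an eigenvector's entries. Appendix E develops a quantitative version for resolvents. Bordenave et al. (2022) control a spectral radius through orthogonal minors of the characteristic polynomial. The differential-operator formula for rank-one sums is from Marcus et al. (2015).

## B Notation Table

| Symbol | Meaning |
|---|---|
| $n,\ p$ | bound on the number of sampled states; number of features |
| $H,\ L,\ \Lambda$ | $1/(1-\gamma)$; $\min\{n,\sqrt H\}$; $\min\{n,H\}$ |
| $T,\ J$ | matrices governing TD and FVI |
| $\Omega$ | $\{z\ne0:\operatorname{Re}z\ge0\}$ |
| $e_k(B)$ | coefficient of $s^k$ in $\det(I+sB)$ |
| $\lVert B\rVert_\infty,\ \lVert B\rVert_{2\to\infty}$ | largest $\ell_1$ norm and largest $\ell_2$ norm of a row |

Other symbols are local to the proof in which they appear.

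## C Some Useful Lemmas

**Proof of Lemma 1.** Put $a=(XX^T)^{-1}X\phi$. Replacing $X$ by $OX$ with $O$ orthogonal replaces $a$ by $Oa$, so $a$ is spherically symmetric. Given $X$, the coordinate $a_1$ is centered Gaussian with variance $[(XX^T)^{-1}]_{11}$. The reciprocal of this variance is the squared distance from the first row to the span of the others, which is $\chi^2_{p-n+1}$. A spherically symmetric law is determined by one marginal. ∎

**Lemma 2** (Vershynin, 2010, Theorem 5.32 and Corollary 5.35). *A standard Gaussian $G\in\mathbb R^{m\times p}$ has $\mathbb E\|G\|\le\sqrt m+\sqrt p$. If $p\ge16m$, then $\frac p4I\preceq GG^T\preceq4pI$ with probability at least $1-2e^{-p/32}$.*

**Lemma 3** (Grace–Walsh–Szegő; Rahman & Schmeisser, 2002, §3.4). *Let $F(t_1,\dots,t_n)$ be a symmetric polynomial that is affine in each variable. If $t_1,\dots,t_n$ lie in a closed disc, then $F(t_1,\dots,t_n)=F(t,\dots,t)$ for some $t$ in that disc.*

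**Lemma 4.** *Let $B\in\mathbb C^{a\times b}$ be fixed and $G\in\mathbb R^{b\times a}$ standard Gaussian. For $q\ge1$,*
$$\|e_k(BG)\|_{L^{2q}}^2\le(2q)^k\,k!\,e_k(B^*B)\le(2q\|B\|_F^2)^k.$$

*Proof.* By Cauchy–Binet, $e_k(BG)=\sum_{|U|=|W|=k}\det B_{UW}\det G_{WU}$. Distinct minors of $G$ are orthogonal in $L^2$, and each has second moment $k!$. Hence $\mathbb E|e_k(BG)|^2=k!\,e_k(B^*B)\le\|B\|_F^{2k}$. A real Gaussian polynomial $f$ of degree $k$ satisfies $\|f\|_{L^{2q}}\le(2q-1)^{k/2}\|f\|_{L^2}$ (Janson, 1997, Theorem 5.10). Apply this to the real and imaginary parts, and add their squares by Minkowski's inequality. ∎

**Lemma 5.** *Let $q\ge1$ be an integer.*

*(a) Let $h=f/f_0$, where $f$ is a random polynomial of degree at most $n$ and $f_0$ is a fixed polynomial with no zero on a $\sigma$-compact set $U$. Then $\mathbb E\sup_U|h|^{2q}\le(2nq+1)\sup_U\mathbb E|h|^{2q}$.*

*(b) Let $h$ be a random function analytic near $\{|z|\le b\}$, and let $a<b$. Then $\mathbb E\sup_{|z|\le a}|h|^{2q}\le\frac{b+a}{b-a}\sup_{|z|=b}\mathbb E|h|^{2q}$.*

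*Proof.* For (a), monotone convergence lets us take $U$ compact. The function $h^{2q}$ lies in a fixed space of continuous functions of dimension $d\le2nq+1$. Fix a basis, and choose $z_1,\dots,z_d\in U$ to maximize the modulus of its evaluation determinant. By Cramer's rule, every $F$ in the space satisfies $|F(z)|\le\sum_i|F(z_i)|$ on $U$. Now take expectations. Part (b) is the Poisson bound for the subharmonic function $|h|^{2q}$. ∎

## D Proofs of Theorems 1 and 2 and Corollary 1

The polynomial $\det T$ in the entries of $\Phi$ is not identically zero. Indeed, orthonormal sampled rows and zero unsampled rows make $T$ strictly diagonally dominant. So $T$ is almost surely invertible. Its eigenvalues are then the nonzero eigenvalues of $X^TA_{\mathcal D}\Phi=\Phi^TA\Phi$. Propositions 1 and 2, with $\theta=1/(12L)$ and $V=64nL$, give the upper bound of Theorem 1.

For the lower bound, put $u=\min\{L,p/n\}$. If $u<2\ell_0^2$, then $p/n\le2\ell_0^2\max\{1,p/(nL)\}$, and Proposition 3 suffices. Otherwise take $m=\lceil n/2\rceil$ and $\ell=\lfloor u/(2\ell_0)\rfloor$. The hypotheses of Proposition 4 hold, $m+\ell\le n$, and $p/(m\ell)\le8\ell_0\max\{1,p/(nL)\}$. This proves Theorem 1.

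Theorem 2 combines Propositions 3, 5 and 6.

Inverting the exponential bounds gives Corollary 1, except for the bound $p_{\rm FVI}(\delta)\ge cn\ln\Lambda$. For bounded $\Lambda$, this follows from $p_{\rm FVI}\ge n$. For large $\Lambda$, Proposition 6 gives $\delta_{\rm FVI}>1/2$ at $p=\lfloor cn\ln\Lambda\rfloor$ when $c$ is small. ∎

## E Proof of Proposition 1

**Lemma 6.** *For $z\in\Omega$, the matrix $zI+A$ is invertible and $\|R(z)\|_\infty\le\sqrt H$. If $v$ vanishes on $\mathcal D$, then $\|R(z)v\|_\infty\le\|v\|_\infty$.*

*Proof.* Suppose $(zI+A)g=zv$, and let $j$ maximize $|g_j|$. Then
$$(|z+d_j|-\gamma d_j)|g_j|\le|z||v_j|.$$
Moreover $|z+d_j|\ge(|z|^2+d_j^2)^{1/2}\ge\sqrt{1-\gamma^2}\,|z|+\gamma d_j$. Thus $|g_j|\le\sqrt H|v_j|$, which gives invertibility and the first bound. For the second bound, either $j\in\mathcal D$ and $g=0$, or $d_j=0$ and $g_j=v_j$. ∎

**Lemma 7.** *For $z\in\Omega$, we have $\|R(z)\|_{2\to\infty}^2\le11L$.*

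*Proof.* Fix $v\in\mathbb C^S$ with $\|v\|_2\le1$. The entries of $R(z)v$ are rational in $z$ and bounded on $\Omega$. By the maximum principle it suffices to treat imaginary $z$. Conjugating and rescaling $D$, we may take $z=\mathrm i$. Then $g=R(\mathrm i)v$ satisfies
$$\mathrm i(g_j-v_j)=d_j\big(\gamma(Pg)_j-g_j\big).\tag{1}$$
Put $\rho=\|g\|_\infty$. We may assume $\rho^2>2$.

*Step 1: the convex hull is nearly a disc.* Let
$$h(\varphi)=\max\big\{0,\ \max_j\operatorname{Re}(e^{-\mathrm i\varphi}g_j)\big\}$$
be the support function of $\operatorname{conv}\{0,g_1,\dots,g_S\}$. Choose one index $j$ for each nonzero vertex. Let $I_j$ be the arc of directions in which that vertex attains the maximum. Inside $I_j$,
$$h'=\operatorname{Im}(e^{-\mathrm i\varphi}g_j),\qquad h''=-h\le0,\qquad h^2+h'^2=|g_j|^2.$$

For $\varphi\in I_j$, multiply (1) by $e^{-\mathrm i\varphi}$ and take real parts. The right side is nonpositive, because $\gamma(Pg)_j$ lies in the hull. Hence $h'\ge-|v_j|$ on $I_j$.

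The part of $I_j$ on which $h$ decreases is a single arc, and there $h^2\in[|g_j|^2-|v_j|^2,|g_j|^2]$. The total decrease of $h^2$ around the circle is therefore at most $\sum_j|v_j|^2\le1$. Since $h$ is periodic with maximum $\rho$,
$$\int|(h^2)'|\le2,\qquad h^2\ge\rho^2-1>\frac{\rho^2}2,\qquad\int|h'|\le\frac{\sqrt2}\rho.\tag{2}$$
In particular, the arcs $I_j$ cover the circle. Every vertex has $|g_j|>1\ge|v_j|$, so (1) forces $d_j>0$. Hence there are at most $n$ arcs.

*Step 2: the bound in terms of $n$.* On $I_j$, the function $h'$ decreases at rate at least $\rho/\sqrt2$. Thus $\int_{I_j}|h'|\ge\rho|I_j|^2/(4\sqrt2)$, and (2) gives
$$\sum_j|I_j|^2\le8/\rho^2.\tag{3}$$
By Cauchy–Schwarz, $4\pi^2\le8n/\rho^2$. So $\rho^2\le n$.

*Step 3: the bound in terms of $H$.* Put $\varepsilon=H^{-1/2}$. We may assume $\varepsilon\rho^2\ge3$.

At most $4/(\varepsilon\rho)^2$ indices have $|v_j|>\varepsilon\rho/2$. By (3) and Cauchy–Schwarz, their arcs have total length at most $6/(\varepsilon\rho^2)$. By (2), the set where $|h'|>\varepsilon\rho/2$ has length at most $3/(\varepsilon\rho^2)$. The remaining directions form a set $U$ of length at least $2\pi-3>3$.

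Take $\varphi\in U\cap I_j$ and put $\psi=\arg(g_j-v_j)$. Both $e^{\mathrm i\varphi}$ and $e^{\mathrm i\psi}$ make an acute angle with $g_j$ whose sine is at most $(\varepsilon\rho/2)/|g_j|\le\varepsilon/\sqrt2$. So $\psi$ is within $2\varepsilon$ of $\varphi$.

Multiply (1) by $e^{-\mathrm i\psi}$ and take real parts. The left side vanishes, so
$$0<\operatorname{Re}(e^{-\mathrm i\psi}g_j)\le\gamma h(\psi).$$
Also $|\operatorname{Im}(e^{-\mathrm i\psi}g_j)|\le|v_j|$. Therefore $h(\varphi)^2\le|g_j|^2\le\gamma^2h(\psi)^2+|v_j|^2$, and
$$h(\psi)^2-h(\varphi)^2\ge(1-\gamma^2)\frac{\rho^2}2-\frac{\varepsilon^2\rho^2}4\ge\frac{\varepsilon^2\rho^2}4.$$
Thus $\int_{\varphi-2\varepsilon}^{\varphi+2\varepsilon}|(h^2)'|\ge\varepsilon^2\rho^2/4$ for every $\varphi\in U$. Integrating over $U$ and using (2) gives $3\varepsilon^2\rho^2/4\le8\varepsilon$. Hence $\rho^2\le11\sqrt H$. ∎

**Proof of Proposition 1.** Let $z\in\Omega$. By Lemma 7, the sampled coordinates of a row of $R(z)$ have $\ell_1$ norm at most $\sqrt{11}\,n$. By Lemma 6, the other coordinates have $\ell_1$ norm at most one, and the whole row has $\ell_1$ norm at most $\sqrt H$. So $\|R(z)\|_\infty\le5L$ and $\|M(z)\|_\infty\le6L$.

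Every point of the stated sector equals $z/t$ with $z\in\Omega$, $|t|=1$ and $|t-1|\le1/(12L)$. Since $zI+tA=(zI+A)(I+(t-1)M(z))$, we have
$$R(z/t)=\big(I+(t-1)M(z)\big)^{-1}R(z).$$
The inverse exists and has $\|\cdot\|_\infty$ norm at most 2. Each row of $M(z/t)$ therefore has $\ell_2$ norm at most $1+2\sqrt{11L}\le8\sqrt L$. Only the rows in $\mathcal D$ are nonzero. ∎

## F Proof of Proposition 2

We may assume $q\ge1$, so $p\ge2^{13}V\ge2^{13}n/\theta$. Let $\phi_1,\dots,\phi_p$ be the columns of $\Phi$, and put $Z_a=\phi_a\phi_a^T-I$. Write $\partial_Z$ for the derivative of a function of a matrix $Y$ in direction $Z$. For a complex matrix $N$, define
$$U_k(N)=p^{-k}\sum_{B\subseteq[p],\,|B|=k}\Big(\prod_{a\in B}\partial_{Z_a}\Big)\det(I+NY)\Big|_{Y=0}.$$

**Lemma 8.** *For integers $1\le q\le p/2$, we have $\|U_k(N)\|_{L^{2q}}\le(32q\|N\|_F^2/p)^{k/2}$.*

*Proof.* We use the standard Gaussian decoupling argument. For convex $F$ and independent standard Gaussian vectors $\phi,\psi$,
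$$\mathbb EF(\phi\phi^T-I)\le\mathbb EF(\phi\phi^T-\psi\psi^T)=\mathbb EF(\phi\psi^T+\psi\phi^T)\le\mathbb EF(2\phi\psi^T).$$
The equality follows by rotating $(\phi,\psi)$ through $45^\circ$.

Since $U_k$ is affine in each $Z_a$, we can apply this to $|U_k|^{2q}$ one index at a time. The new directions have rank one, and a determinant is affine along each such direction. Hence
$$\|U_k(N)\|_{L^{2q}}\le(2/p)^k\|e_k(N\Phi\Psi^T)\|_{L^{2q}},$$
where $\Psi$ is an independent copy of $\Phi$.

The real matrix $\Sigma=N^*N+\overline{N^*N}$ dominates $N^*N$ and has trace $2\|N\|_F^2$. Lemma 4, applied conditionally on $\Phi$, gives
$$\|e_k(N\Phi\Psi^T)\|_{L^{2q}}^2\le(2q)^k\,k!\,\|e_k(\Phi^T\Sigma\Phi)\|_{L^q}.$$
By rotational symmetry we may take $\Sigma$ diagonal. Cauchy–Binet and Hadamard's inequality then give
$$e_k(\Phi^T\Sigma\Phi)\le\sum_{|B|=k}\prod_{i\in B}\Sigma_{ii}\|\Phi_{i,:}\|^2.$$
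The squared row norms are independent $\chi^2_p$ variables, each with $L^q$ norm at most $p+2q\le2p$. So $k!\,\|e_k(\Phi^T\Sigma\Phi)\|_{L^q}\le(4p\|N\|_F^2)^k$, and the lemma follows. ∎

Put $\alpha=4\sqrt{n/p}$. Let $\Delta$ be the closed disc with center $1+\mathrm i/4$ and radius $(1/16+\alpha^2)^{1/2}$. It contains $[1-\alpha,1+\alpha]$. Its points have $\operatorname{Re}t\ge1/2$ and $\operatorname{Im}t\ge-2\alpha^2$. Consequently
$$|t|\ge\tfrac12,\qquad-\theta\le\arg t\le\tfrac\pi2\qquad(t\in\Delta).\tag{4}$$
For a polynomial $G$, define $\mathcal L_sG=\big[(1+p^{-1}\tfrac d{dt})^sG\big](0)$.

**Lemma 9.** *Let $s$ be an integer in $[p-n,p]$. Let $G,G_0$ have degree at most $n$, and suppose that $G_0$ has no zero in $\Delta$. Then $\mathcal L_sG_0\ne0$, and $\mathcal L_sG/\mathcal L_sG_0=G(t)/G_0(t)$ for some $t\in\Delta$. If the coefficients of $G$ lie in a complex Banach space, then*
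$$\|\mathcal L_sG\|\le|\mathcal L_sG_0|\max_{t\in\Delta}\|G(t)/G_0(t)\|.$$

*Proof.* Write $(s)_j=s(s-1)\cdots(s-j+1)$, so that $\mathcal L_st^j=(s)_j/p^j$. The polynomial $\sum_j(-1)^j\binom nj(s)_jx^{n-j}$ is the monic Laguerre polynomial with parameter $s-n$. Its roots $x_1,\dots,x_n$ are the eigenvalues of its Jacobi matrix. That matrix has diagonal entries $s-n+2i+1$ for $0\le i<n$, and off-diagonal entries $\sqrt{i(i+s-n)}$ for $1\le i<n$. Gershgorin's theorem gives $|x_i-p|\le2n+2\sqrt{np}$. Hence $t_i=x_i/p$ lies in $\Delta$.

The $j$-th elementary symmetric function of the $t_i$, divided by $\binom nj$, equals $\mathcal L_st^j$. Lemma 3 now shows that $\mathcal L_sF\in F(\Delta)$ for every $F$ of degree at most $n$. Apply this first to $F=G_0$, and then to $F=G-(\mathcal L_sG/\mathcal L_sG_0)G_0$. The Banach space statement follows by applying a norming functional. ∎

**Proof of Proposition 2.** It suffices to bound the probability that $f(z)=\det(I+A\Phi\Phi^T/(pz))$ has a zero in $\Omega$.

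Fix $z\in\Omega$ with $\operatorname{Im}z\ge0$. The polynomial $F(Y)=\det(I+AY/z)$ has degree at most $n$ and is affine along rank-one directions. Since $\phi_a\phi_a^T=I+Z_a$,
$$f(z)=\prod_{a=1}^p\big(1+p^{-1}\partial_I+p^{-1}\partial_{Z_a}\big)F\Big|_{Y=0}=\sum_{k=0}^n\mathcal L_{p-k}G_k,$$
where $G_k(t)=p^{-k}\sum_{|B|=k}(\prod_{a\in B}\partial_{Z_a})F(tI)$.

By (4), the point $z/t$ lies in the assumed sector for every $t\in\Delta$. So $G_0(t)=\det(I+tA/z)\neq0$, and
$$N(t)=(zI+tA)^{-1}A=M(z/t)/t$$
satisfies $\|N(t)\|_F^2\le4V$. Since $F(tI+Y)=G_0(t)\det(I+N(t)Y)$, we have $G_k/G_0=U_k(N(t))$.

Also $|G_0'/G_0|=|\operatorname{Tr}N(t)|\le2\sqrt{nV}\le p/2$. Because $\mathcal L_{s+1}G_0=\mathcal L_s(G_0+G_0'/p)$, Lemma 9 gives $|\mathcal L_sG_0|\le2|\mathcal L_{s+1}G_0|$.

Set $f_0(z)=\mathcal L_pG_0$, which is deterministic and nonzero. Lemmas 8 and 9 yield
$$\Big\|\frac{f(z)}{f_0(z)}-1\Big\|_{L^{2q}}\le\sum_{k\ge1}2^k\Big(\frac{128qV}p\Big)^{k/2}\le\sum_{k\ge1}4^{-k}=\frac13.$$
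By conjugation, this holds on all of $\Omega$.

Both $z^nf$ and $z^nf_0$ are polynomials of degree at most $n$. A zero of $f$ forces $|f/f_0-1|=1$. By Lemma 5(a) and Markov's inequality, this has probability at most $(2nq+1)9^{-q}\le n3^{-q}$. ∎

## G Proofs of Propositions 3 and 4

### G.1 Proof of Proposition 3

Let $\phi$ be the feature vector of the unsampled state, and put $a=(X^\dagger)^T\phi$. Then
$$J=\gamma\mathbf 1a^T,\qquad T=\operatorname{diag}(d_j)_{j\in\mathcal D}\,(I-J)XX^T.$$
If $\gamma a^T\mathbf 1>1$, then $J$ has an eigenvalue above one. Also $\det T<0$, so $T$ has a negative eigenvalue. By Lemma 1, this event has probability at least
$$\Pr\{\chi^2\le2p\}\,\Pr\{Z_1>\sqrt{8p/n}\}\ge ce^{-Cp/n}.\qquad∎$$

### G.2 Proof of Proposition 4

The constants below do not depend on $\ell_0$ once it is large. Rescale so that $D=I$. Label the cycle $0,\dots,\ell-1$, and let the other $m$ states move to $0$. Let $X_C$ and $X_F$ be the features of the cycle and of the other states. Put $A_C=I-\gamma\Pi$, where $(\Pi u)_j=u_{j+1\bmod\ell}$. Let $\mathbf e$ be the coordinate vector of state $0$.

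*Step 1: split along the row space of $X_F$.* With $p'=p-m$, define
$$K_F=X_FX_F^T/p',\qquad\Gamma=X_CX_F^\dagger,\qquad K=X_C(I-X_F^\dagger X_F)X_C^T/p'.$$
For $a=(a_F,a_C)$, the vector $u=XX^Ta/p'$ satisfies
$$u_F=K_F(a_F+\Gamma^Ta_C),\qquad u_C=\Gamma u_F+Ka_C.$$
The eigenvalue equation $Ta=-p'za$ reads
$$u_F-\gamma\mathbf 1\mathbf e^Tu_C=-za_F,\qquad A_Cu_C=-za_C.$$
For $\operatorname{Re}z>0$, set
$$B(z)=(I+zK_F^{-1})^{-1},\qquad g(z)=\gamma\Gamma B(z)\mathbf 1,\qquad W(z)=K-I+z\Gamma B(z)\Gamma^T.$$
Eliminating $a_F$ gives $u_F=B(z)(\gamma\mathbf 1\mathbf e^Tu_C+z\Gamma^Ta_C)$. Eliminating $u_F$ and $a_C$ leaves
$$\big(zI+(I+W(z))A_C\big)u_C=z\,g(z)\,\mathbf e^Tu_C.$$
These steps are reversible. So TD diverges if
$$F(z)=1-z\,\mathbf e^T\big(zI+(I+W(z))A_C\big)^{-1}g(z)$$
vanishes at a point with $\operatorname{Re}z>0$ where the inverse exists.

*Step 2: isolate the slowest oscillation.* Let $\beta=2\pi/\ell$. The orthonormal vectors $f_k=\ell^{-1/2}(e^{\mathrm i\beta jk})_j$ are eigenvectors of $A_C$, with eigenvalues $\lambda_k=1-\gamma e^{\mathrm i\beta k}$. Since $1-\gamma\le\ell^{-2}$, we have $|\lambda_1+\mathrm i\beta|\le\beta^2$. Consider the disc
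$$\mathcal Z=\{z=-\lambda_1+\beta^2x:\ |x-4|\le2\}.$$
On $\mathcal Z$ we have $\operatorname{Re}z\ge\beta^2$, $z=\mathrm i\beta(1+O(\beta))$ and $|z|\le2\beta$.

The eigenvalues of $R_C=z(zI+A_C)^{-1}$ are $r_k=z/(z+\lambda_k)$. We have $|r_1|\le\ell$. For $k\ne1$,
$$|z+\lambda_k|\ge\gamma|e^{\mathrm i\beta}-e^{\mathrm i\beta k}|-6\beta^2\ge c\beta\operatorname{dist}(k,1),$$
where the distance is cyclic. Hence $\sum_{k\ne1}|r_k|^2\le C$.

Let $Q=I+(\sqrt\ell-1)f_1f_1^*$. Then $Q\succeq I$, $\|Q\|^2=\ell$ and $\|Q\|_F^2\le2\ell$. Diagonalizing in the basis $(f_k)$ gives
$$\|\mathbf e^TR_CQ^{-1}\|\le C,\qquad\|Q^{-1}(I-R_C)Q^{-1}\|\le C.\tag{5}$$
With $\xi=\mathrm if_1^*g(0)/(\beta\sqrt\ell)$, it also gives
$$\mathbf e^TR_C\,g(0)=\frac\xi x\big(1+O(\beta)\big)+O\big(\|g(0)\|/\sqrt\ell\big).\tag{6}$$

*Step 3: an event of the required probability.* Condition on an $X_F$ with $\frac p4I\preceq X_FX_F^T\preceq4pI$. By Lemma 2 this has probability at least $1/2$, and it implies $\|K_F^{-1}\|\le4$.

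The matrices $\Gamma$ and $K$ depend on orthogonal projections of $X_C$, so they are independent. The rows of $\Gamma$ are i.i.d. $\mathcal N(0,(X_FX_F^T)^{-1})$, and $p'K$ is a standard Wishart matrix with $p'$ degrees of freedom. Gaussian fourth moments give
$$\mathbb E\|Q(K-I)Q\|_F^2\le2\|Q\|_F^4/p'\le16/\ell_0.$$
So $\|Q(K-I)Q\|\le6/\sqrt{\ell_0}$ with probability at least $1/2$.

The variable $\xi$ is a circular complex Gaussian with variance $\sigma^2=\Theta(m\ell/p)$, and $\sigma\le1$. Its density gives $\Pr\{|\xi-4|\le1\}\ge e^{-25/\sigma^2}$.

To control the rest of $\Gamma$ on this event, define the seminorm
$$\nu(\Gamma)=\|Qg(0)\|+\ell\sup_{z\in\mathcal Z}\|Q(g(z)-g(0))\|+\sqrt\ell\,\|\Gamma\|.$$
We claim that $\mathbb E\nu(\Gamma)\le C\sigma$. For real $b$ we have $\mathbb E\|Q\Gamma b\|^2\le8\ell\|b\|^2/p$, which bounds the first term. It also bounds the second, through the series $B(z)-I=\sum_{j\ge1}(-zK_F^{-1})^j$ with $\|zK_F^{-1}\|\le8\beta$. Lemma 2 bounds the third.

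Gaussian regression gives $\Gamma=(\operatorname{Re}\xi)\Gamma_1+(\operatorname{Im}\xi)\Gamma_2+\Gamma'$. Here $\Gamma_1,\Gamma_2$ are fixed, and the three summands are independent and centered. By Jensen's inequality, each summand has expected seminorm at most $C\sigma$. Thus $\nu(\Gamma_1),\nu(\Gamma_2)\le C$, and $\nu(\Gamma')\le C$ with probability at least $1/2$.

Altogether, with probability at least $\frac18e^{-Cp/(m\ell)}$,
$$|\xi-4|\le1,\qquad\nu(\Gamma)\le C,\qquad\|Q(K-I)Q\|\le6/\sqrt{\ell_0}.\tag{7}$$

*Step 4: find the zero.* Assume (7). Since $\|B(z)\|\le1$ on $\mathcal Z$,
$$\|QW(z)Q\|\le6/\sqrt{\ell_0}+2\beta\ell\|\Gamma\|^2=O(\ell_0^{-1/2}).$$
Factoring out $zI+A_C$ gives
$$F(z)=1-\mathbf e^TR_CQ^{-1}\Big(I+QW(z)Q\cdot Q^{-1}(I-R_C)Q^{-1}\Big)^{-1}Qg(z).$$
By (5), the inverse exists throughout $\mathcal Z$. By (5)–(7), $F(z)=1-\xi/x+O(\ell_0^{-1/2})$ there.

The function $1-\xi/x$ has one zero and no pole in $|x-4|\le2$, and its modulus on the boundary is at least $1/6$. For large $\ell_0$, Rouché's theorem gives a zero of $F$ in $\mathcal Z$. ∎

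## H Proofs of Propositions 5 and 6

### H.1 Proof of Proposition 5

Put $q=\lfloor p/(128n)\rfloor$. We may assume $q\ge1$. Split $P_{\mathcal D}=[P_0\ P_1]$ into sampled and unsampled columns, and let $\Phi_1$ hold the unsampled rows of $\Phi$. Then $J=\gamma(P_0+P_1\Phi_1X^\dagger)$. For $|\zeta|<1/\gamma$,
$$f(\zeta):=\frac{\det(I-\zeta J)}{\det(I-\zeta\gamma P_0)}=\det\big(I-X^\dagger E(\zeta)\Phi_1\big),\qquad E(\zeta)=\sum_{j\ge0}(\gamma\zeta)^{j+1}P_0^jP_1.$$
A row of $\sum_jP_0^jP_1$ is the possibly defective law of the first state visited outside $\mathcal D$. So the rows of $E(\zeta)$ have $\ell_1$ norm at most one, and $\|E(\zeta)\|_F^2\le n$.

By Lemma 2, $\|X^\dagger\|^2\le4/p$ except with probability $2e^{-p/32}$. Condition on such an $X$. Lemma 4 gives
$$\|f(\zeta)-1\|_{L^{2q}}\le\sum_{k\ge1}(8qn/p)^{k/2}\le1/3.$$
FVI is unstable exactly when $f$ vanishes somewhere in $|\zeta|\le1$. By Lemma 5(a), this has probability at most $n3^{-q}$. By Lemma 5(b) with radii $1$ and $\gamma^{-1/2}$, it has probability at most $4H9^{-q}$. Take the smaller bound. ∎

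### H.2 Proof of Proposition 6

By enlarging $C$, we may assume that $p\ge4n$ and that $\ell=\lfloor\Lambda\rfloor$ is large. Take $\ell$ layers of $\lfloor n/\ell\rfloor$ sampled states each, for a total of $n'\in[n/2,n]$. Every state in layer $j$ moves to a fixed state in layer $j-1$. Layer $0$ is a single unsampled state with feature vector $\phi$.

Let $g_j$ be the sum of the entries of $(X^\dagger)^T\phi$ over layer $j$, and put $G(x)=\sum_{j=1}^\ell g_jx^j$. If $G(x)=1$, then the vector equal to $x^j$ on layer $j$ is an eigenvector of $J$ with eigenvalue $\gamma/x$. We therefore seek a solution with $|x|<\gamma$.

Use the representation in Lemma 1 and condition on $\chi$. The $g_j$ are then i.i.d. $\mathcal N(0,\sigma^2/\ell)$ with $\sigma^2=n'/\chi^2$. By Chebyshev's inequality, $\sigma^2\in[n/(4p),4n/p]$ except with probability $8/p$. Assume this.

Let $\omega=e^{2\pi\mathrm i/\ell}$ and $\xi_k=G(\omega^k)$. Fourier inversion gives
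$$G(\omega^ke^{-y/\ell})=\sum_{k'\bmod\ell}\xi_{k'}\kappa_{k-k'}(y),\qquad\kappa_s(y)=\frac1\ell\sum_{j=1}^\ell\omega^{js}e^{-jy/\ell}.$$
Consider integers $k\in[\ell/8,3\ell/8]$ and the disc $|y-8|\le4$. These $\xi_k$ are independent circular Gaussians of variance $\sigma^2$. On the disc, $|e^{-y/\ell}|\le e^{-4/\ell}<1-1/\ell\le\gamma$. Summing the geometric series gives
$$\kappa_0(y)=\frac{1-e^{-y}}y+O(1/\ell),\qquad\kappa_{2k}(y)=O(1/\ell).$$

Let $h_k(y)$ be the sum of the terms with $k'\ne\pm k$. It is independent of $\xi_k$. By Parseval's identity, $\mathbb E|h_k(y)|^2\le\sigma^2$ for $\operatorname{Re}y\ge0$. Lemma 5(b), centered at $8$ with radii $4$ and $8$, gives
$$\Pr\Big\{\sup_{|y-8|\le4}|h_k(y)|>\frac18\Big\}\le192\sigma^2.$$

Suppose that $|\xi_k-8|\le1$ and $\sup|h_k|\le1/8$. On the disc, $1-G(\omega^ke^{-y/\ell})$ then differs from $1-\xi_k/y$ by at most $\frac18+\frac94e^{-4}+O(1/\ell)<\frac14$. The function $1-\xi_k/y$ has a zero in the disc and modulus at least $1/4$ on its boundary. By Rouché's theorem, FVI diverges.

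It remains to find such a $k$. The number of $k$ with $|\xi_k-8|\le1$ is binomial with mean $\mu\ge(\ell/5)e^{-81/\sigma^2}$. It exceeds $\mu/2$ except with probability $4/\mu$. By independence, the expected number of these $k$ with $\sup|h_k|>1/8$ is at most $192\sigma^2\mu$. That number is therefore below $\mu/2$ except with probability $384\sigma^2$. The total failure probability is at most
$$\frac8p+\frac{1536\,n}p+\frac{20}\ell e^{324p/n}.\qquad∎$$
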